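# Tight log\* T Regret for the Age of Incorrect Information of an Unknown Symmetric Source, with Free Sensing and Three States of Sensor Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor pulls updates from a symmetric Markovian source with $N\ge3$ states and an unknown transition probability. It minimizes the Mean Age of Incorrect Information (MAoII) plus a transmission cost. Kriouile and Assaad obtained regret $O(\log T)$ with a sensor that stores one bit and appends it to the next packet. We determine how far a better use of the sensor's memory can lower this bound. As in their work, the channel statistics are known and only transmissions are charged. In addition, the monitor may tell the sensor, at no cost, how to update its memory in each slot.

Call a source *silent* if never transmitting is optimal, and *active* otherwise. With three memory states, and still one appended bit, we achieve bounded regret for every active source and regret at most $\kappa\log^*T+O(1)$ for every silent source. Here $\log^*$ is the iterated logarithm and $\kappa$ is explicit. Among policies with bounded regret on an active source, this is optimal up to the additive constant, even with unlimited memory and packet size. More generally, allowing regret $B$ on active sources makes the optimal silent regret $\kappa(\log^*T-\log^*B)^+$, up to additive constants in both regrets. With two memory states, or with any fixed time-invariant finite automaton, logarithmic regret cannot be avoided.

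## I. Introduction

In remote monitoring, a central entity follows a process through a sensor whose transmissions consume energy. The Age of Information [2] measures how old the monitor's information is. The Age of Incorrect Information (AoII) [3] measures how long that information has been wrong. When the monitor does the scheduling, it cannot see the AoII and works with its conditional mean, the MAoII [4]. Recent papers study this pull-based problem for more general Markovian sources [5], [6].

Kriouile and Assaad [1] posed the problem for a symmetric source whose transition probability $r$ is unknown. They identified a critical value $r_l$. Below it a finite threshold is optimal, and above it the monitor should never transmit. A monitor that stops transmitting also stops learning. To estimate $r$, their sensor records after each delivery whether the source moves in the next slot, and sends this bit with the following packet. For a known horizon $T$ and $r\ne r_l$, they obtain regret $O(\log T)$, with a coefficient that grows like $(r-r_l)^{-2}$. We know of no better published bound for this problem.

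Logarithmic rates also appear in neighboring problems. Tang, Sun and Tassiulas [7] prove matching logarithmic bounds for sampling a Wiener process under unknown delays. In admission control, Cohen, Subramanian and Zhang [8] obtain bounded regret when the optimal policy produces observations, and nearly logarithmic regret when it does not. Saurav, Shroff and Liang [9] learn a general Markovian source through costly queries, forcing a query at bounded intervals.

The classical argument of Lai and Robbins [10] suggests that $\log T$ is optimal here as well. That argument requires each paid observation to carry a bounded amount of information. The stored bit of [1] gives a reason to question this requirement, because a bit can summarize many slots. If a packet at time $t$ can rule out $r<r_l$ with a nearly exponentially small error probability, the next packet can wait nearly exponentially long. We show that this is possible with three memory states and impossible with two, and we find the resulting regret up to an additive constant.

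We use several ideas from finite-memory inference, which is surveyed in [11]. Cover [12] tested hypotheses with a time-varying finite memory by looking for long runs. Koplowitz [13] showed that three states are necessary and sufficient for vanishing error between two hypotheses. Our sensor performs such a run test, which is also the "tribes" function of Ben-Or and Linial [14]. The separation between widths two and three appears in the coin problem for branching programs [15], and the limits of time-invariant automata go back to Hellman and Cover [16]. Tower-like schedules are known in learning with few rounds of adaptivity [17], [18]. These works do not determine the regret of a monitor that pays to read a remote memory. In particular, a positive error floor for two states does not bound the information in a packet. We need a bound on the Kullback–Leibler divergence, for Markovian input, that is uniform in the elapsed time.

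Our results hold for $N\ge3$, a known channel, and free sensing and memory commands. They are as follows.

- We give a three-state policy that does not know $T$. Its regret is bounded for each $r<r_l$ and at most $\kappa(r)\log^*T+O(1)$ for $r\ge r_l$. In the second case the additive constant is uniform in $r$, and the sensor observes only $T^{o(1)}$ slots on average.
- We prove a matching lower bound for arbitrary sensors. Together, the two bounds give the whole trade-off between the regrets on the two sides of $r_l$, up to additive constants.
- We prove a logarithmic lower bound for every two-state sensor, however its update rules are varied or randomized. The same holds for every fixed time-invariant finite automaton.
- When $T$ is known and $r>r_l$, we show that a counter of $O(\log\log T)$ bits attains the $\log^*T$ rate while observing only $O(\log T)$ slots, the same order as in [1].

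## II. System Model

### A. Network description

The source, channel and cost are those of [1, Section IV]. Time is slotted. The source $X(t)$ has $N\ge3$ states. In each slot it moves to each other state with probability $r\in(0,\frac1{N-1})$ and stays with probability $p=1-(N-1)r$. The indicator
$$\sigma(t)=\mathbf 1\{X(t)=X(t-1)\}$$
is therefore Bernoulli$(p)$ and independent of the past.

In slot $t\ge1$ the monitor either pulls ($d(t)=1$) or stays idle ($d(t)=0$). A pull costs $\lambda>0$. The channel states $c(t)$ are i.i.d. Bernoulli$(\rho)$, with $\rho\in(0,1]$, and are independent of the source. A *delivery* occurs when $d(t)=c(t)=1$. The monitor's estimate is the last delivered state. The monitor knows $N$, $\rho$, $\lambda$ and $X(0)$. It does not know $r$ and does not observe the AoII. We do not need the volatility assumption of [1].

### B. Sensor memory

The sensor has a register $S(t)$ with values in a countable set and a known initial value. In slot $t$ the monitor selects an *update rule* $U_t$, and the sensor draws
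$$S(t)\sim U_t(\,\cdot\mid S(t-1),X(t-1),X(t)).$$
A delivery reveals $Y(t)=(S(t),X(t))$. A *policy* $\pi$ selects $d(t)$ and $U_t$ from the monitor's past observations and its private randomness.

As in [1], the sensor can observe the current transition, and we count only the memory in which the result is kept. A slot is *sensed* if $U_t(\cdot\mid S(t-1),x,x')$ depends on $(x,x')$. Sensing and the selection of rules are free.

The sensor of [1] is a two-state example: it stores the transition indicator in the slot after a delivery and holds it. At the other extreme, the register may contain the entire past of the source.

A sensor is a *fixed automaton* if its register is finite and one fixed rule is used in every slot, except that the monitor may overwrite the register after each delivery.

### C. MAoII metric and its evolution

The AoII is the number of slots since the estimate was last correct. Let $j(t)$ be the time since the last delivery, with $j(0)=0$. Between deliveries the monitor learns nothing about the source. By the Markov property, the MAoII under any policy is thus $a_{j(t)}$, where $a_0=0$ and
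$$a_{j+1}=(1-r)a_j+\tfrac{N-1}{N}\big(1-(1-Nr)^{j+1}\big).$$
As in [1, Appendix A], the solution is
$$a_j=\sum_{i=1}^j\big[(1-r)^i-(1-Nr)^i\big],\qquad a_\infty=\frac{N-1}{Nr}.$$
Since $N\ge3$, we have $|1-Nr|\le1-r$, so $a_j$ is nondecreasing. Consequently,
$$D_j=\sum_{i\ge j}(a_\infty-a_i)=\frac{(1-r)^{j+1}}{r^2}-\frac{(1-Nr)^{j+1}}{N^2r^2}\tag{1}$$
is nonnegative, nonincreasing and convex in $j$.

## III. Problem Formulation

Let $C^*(r)$ be the optimal long-run average of $a_{j(t)}+\lambda d(t)$ when $r$ is known. The regret is
$$R_\pi(r,T)=\mathbb E_r\Big[\sum_{t=1}^T\big(a_{j(t)}+\lambda d(t)\big)\Big]-TC^*(r).$$
The central quantity is
$$\kappa(r)=\frac\lambda\rho-D_0=\frac\lambda\rho-\frac{(N-1)(N+1-Nr)}{N^2r^2}.\tag{2}$$
It is the net cost of one isolated delivery: the energy spent minus the MAoII saved. It is strictly increasing in $r$.

**Assumption 1.** The function $\kappa$ has a zero $r_l$ in $(0,\frac1{N-1})$. We put $p_l=1-(N-1)r_l$.

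This is the critical value of [1]. The assumption says that both active and silent sources exist.

Throughout, $K$ is a positive constant that may change from line to line. It may depend on $N,\rho,\lambda$ and on the source parameters under discussion. It never depends on the horizon, the policy, the budget $B$ or the epoch index.

### A. Structural results

The optimal policies for known $r$ are described in [1], [4]. We need finite-horizon statements that hold for all policies. Let $t_1<t_2<\cdots$ be the delivery times, with $t_0=0$. Let $g_i=t_i-t_{i-1}$, and let $M_T$ be the number of deliveries up to time $T$.

**Proposition 1.** If $r\ge r_l$, then $C^*(r)=a_\infty$, and every policy satisfies
$$\kappa\,\mathbb E_rM_T-D_1\;\le\;R_\pi(r,T)\;\le\;\mathbb E_r\sum_{i=1}^{M_T}(\kappa+D_{g_i}).\tag{3}$$

*Proof.* See Appendix A. ∎

*Threshold $n$* is the rule $d(t)=\mathbf 1\{j(t-1)\ge n\}$. Its gaps $g_i$ have the law of $n+\Gamma$, where $\Gamma\ge1$ is geometric with mean $1/\rho$. For $r<r_l$, define
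$$\gamma_n=-\frac{\kappa+\mathbb ED_{n+\Gamma}}{n+1/\rho},\qquad\gamma=\max_{n\ge0}\gamma_n .$$
The sequence $\gamma_n$ is eventually positive and tends to zero. Hence $\gamma>0$, and the set $\mathcal N(r)$ of maximizers is finite and nonempty. Let $n(r)=\min\mathcal N(r)$.

**Proposition 2.** If $r<r_l$, then $C^*(r)=a_\infty-\gamma$. There is a bounded function $\Delta(j,d)\ge0$ such that every policy satisfies
$$\Big|R_\pi(r,T)-\mathbb E_r\sum_{t=1}^T\Delta\big(j(t-1),d(t)\big)\Big|\le K.\tag{4}$$
Moreover:

1. $\Delta(j,\mathbf 1\{j\ge n\})=0$ for all $j$ and all $n\in\mathcal N(r)$.
2. There is $j_0$ such that $\Delta(j,0)\ge\gamma/2$ for all $j\ge j_0$.
3. $n(\hat r)\in\mathcal N(r)$ for all $\hat r$ close enough to $r$.

*Proof.* See Appendix B. ∎

## IV. Unknown Source Parameters

Define
$$u_0=1,\qquad u_{k+1}=2^{u_k},\qquad\log^*x=\min\{k\ge0:x\le u_k\}.$$
We will use $u_{k+1}\ge2u_k$ and $\log^*(2^x)\le1+\log^*x$.

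Our policy runs in epochs. In each epoch the sensor looks for a block of slots in which the source never moves. The number of blocks is chosen so that, in late epochs, such a block is unlikely if $p\le p_l$ and almost certain if $p>p_l$. The monitor reads the result with a single delivery, and starts regular updates only if a block was found. Epoch $k$ uses
$$s_k=2^{u_k^3},\qquad w_k=u_k^2,\qquad m_k=\big\lceil32^{-u_k}p_l^{-w_k}\big\rceil,\qquad G_k=16^{u_k}.$$

> **Algorithm 1** (register $\{0,1,2\}$, budget $B\ge1$).
>
> Put $k_0=\max\{0,\log^*B-3\}$. For $k=k_0,k_0+1,\dots$, run the following epoch.
>
> 1. **Sleep.** For $s_k$ slots, neither pull nor sense.
> 2. **Watch.** Do not pull. Set the register to $0$ and go through $m_k$ blocks of $w_k$ slots. At the start of a block, replace $0$ by $1$. In each slot with $\sigma(t)=0$, replace $1$ by $0$. At the end of a block, replace $1$ by $2$.
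> 3. **Report.** Hold the register and pull until a delivery. The *flag is raised* if the register equals $2$.
> 4. If the flag is raised, run Track$(G_k)$.
>
> **Track$(G)$.** Put $n_1=0$. For cycles $i=1,2,\dots$:
>
> - Store $\sigma(t)$ in the first slot of the cycle and hold it. Apply threshold $n_i$ until the next delivery.
> - Let $\hat p_i$ be the mean of the $i$ bits received in this call, and put $\hat r_i=(1-\hat p_i)/(N-1)$.
> - Stop if $i\ge G$ and $\hat p_i\le p_l+i^{-1/4}$.
> - Otherwise put $n_{i+1}=\min\{n(\hat r_i),i\}$ if $0<\hat r_i<r_l$, and $n_{i+1}=0$ if not.

Track uses the estimator of [1]. At each delivery the register has one of two values known in advance to the monitor, so one appended bit suffices.

**Theorem 1 (three states).** For all $B\ge1$ and $T\ge2$, Algorithm 1 satisfies the following.

1. If $r<r_l$, then $R_\pi(r,T)\le B+K$.
2. If $r\ge r_l$, then
$$R_\pi(r,T)\le\kappa(r)\,(\log^*T-\log^*B)^++K,$$
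and the expected number of sensed slots up to time $T$ is at most $\exp(K(\ln T)^{2/3})$. In this part, $K$ depends only on $N,\rho,\lambda$.

In the next two theorems, the policy may depend on $T$, $B$ and the pair $(r',r)$.

**Theorem 2 (arbitrary sensors).** Fix $r'<r_l<r$. For every register, every policy, and all $T,B\ge1$,
$$R_\pi(r',T)\le B\quad\Longrightarrow\quad R_\pi(r,T)\ge\kappa(r)\,(\log^*T-\log^*B)^+-K.$$

Thus no policy has bounded regret on both sides of $r_l$. A policy with bounded regret for even one active source has regret at least $\kappa(r)\log^*T-O(1)$ for every $r>r_l$. Algorithm 1 with $B=1$ meets this bound for all such $r$ at once.

**Theorem 3 (two states, or a fixed automaton).** Fix $r'<r_l<r$. For every policy with a two-state register, and all $T,B\ge1$,
$$R_\pi(r',T)\le B\quad\Longrightarrow\quad R_\pi(r,T)\ge\frac1K\ln\frac TB-K.$$
The same holds for every fixed automaton, with $K$ depending also on the automaton.

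The order $\log T$ of [1] is therefore optimal among all uses of one stored bit. A larger finite memory does not change this order if it is a fixed automaton.

The next result shows that the gain does not require more observations, in order of magnitude, than [1] uses.

**Proposition 3 (a counter).** If $T\ge3$ is known, there is a policy with $O(\log\log T)$ bits of memory and one appended bit that has the following properties. For $r<r_l$, its regret is at most $K$. For $r>r_l$, its regret is at most $\kappa(r)\log^*T+K$, and it senses at most $K\ln T$ slots on average.

*Proof.* See Appendix D. ∎

## V. Proof of Theorem 1

We use Hoeffding's inequality [19]. If $q_i$ is the mean of $i$ independent Bernoulli$(p)$ variables and $x>0$, then $\mathbb P(q_i\ge p+x)$ and $\mathbb P(q_i\le p-x)$ are each at most $e^{-2ix^2}$.

Put $\delta=|p-p_l|$. The two lemmas below hold conditionally on the past at the start of the phase in question.

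**Lemma 1.** Let $f_k$ be the probability that the watch of epoch $k$ raises the flag. If $r\ge r_l$, then $f_k\le32^{-u_k}+p_l^{u_k^2}$. If $r<r_l$, then $1-f_k\le Ke^{-G_k}$.

*Proof.* The flag is raised exactly when $\sigma=1$ throughout some block. Hence $1-f_k=(1-p^{w_k})^{m_k}$.

If $p\le p_l$, then $f_k\le m_kp_l^{w_k}$, which gives the first claim. If $p>p_l$, then
$$1-f_k\le\exp\big(-32^{-u_k}(p/p_l)^{u_k^2}\big).$$
For all but finitely many $k$, we have $32^{-u_k}(p/p_l)^{u_k^2}\ge16^{u_k}$. The remaining values of $k$ are absorbed in $K$. ∎

**Lemma 2.** Let $J$ be the number of cycles of Track$(G)$.

1. If $r\ge r_l$, then $\mathbb EJ\le G+1$.
2. If $r<r_l$, then $\mathbb P(J<\infty)\le Ke^{-\delta^2G/2}$. Moreover, the expected number of slots in cycles with $n_i\notin\mathcal N(r)$ is at most $K$. Neither constant depends on $G$.

*Proof.* Each bit is read in the slot after a stopping time, so the bits are i.i.d. Bernoulli$(p)$. Extend them to an infinite i.i.d. sequence if the call stops.

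Let $p\le p_l$. For $i\ge G$,
$$\mathbb P(J>i)\le\mathbb P(\hat p_i>p+i^{-1/4})\le e^{-2\sqrt i}.$$
Since $\sum_{i\ge1}e^{-2\sqrt i}\le\frac12$, part 1 follows.

Let $p>p_l$. For $i\ge(2/\delta)^4$, the stopping inequality holds with probability at most $e^{-i\delta^2/2}$. Summing over $i\ge G$ gives the first claim of part 2, with small $G$ absorbed in $K$.

By Proposition 2(3), there is $\eta>0$ such that $n_{i+1}\in\mathcal N(r)$ whenever $|\hat p_i-p|<\eta$ and $i\ge\max\mathcal N(r)$. Given the past, cycle $i+1$ has mean length at most $i+1/\rho$. The expected number of slots in question is thus at most
$$K+\sum_{i\ge1}2(i+1/\rho)e^{-2i\eta^2}<\infty.\qquad\blacksquare$$

**The case $r\ge r_l$.** We bound the right side of (3), treating tracking deliveries and reports separately.

A delivery inside Track contributes at most $\kappa+D_0=\lambda/\rho$. By Lemmas 1 and 2, the expected number of such deliveries over all time is at most
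$$\sum_{k\ge0}\big(32^{-u_k}+p_l^{u_k^2}\big)\big(16^{u_k}+1\big)<\infty.\tag{5}$$

The report of epoch $k$ ends a gap longer than $s_k$, so it contributes at most $\kappa+D_{s_k}$. By (1), $D_j\le2(1-r_l)^{j+1}/r_l^2$. Hence $\sum_kD_{s_k}\le2/r_l^3$.

This report can occur by time $T$ only if $u_{k+1}\le s_k<T$, which implies $k\le\log^*T-2$. The number of reports is therefore at most
$$(\log^*T-1-k_0)^+\le(\log^*T-\log^*B)^++2.$$
Since $\kappa\le\lambda/\rho$, the regret bound follows with a constant independent of $r$.

A watch starts by time $T$ only if $u_k\le(\log_2T)^{1/3}$, and it lasts at most $u_k^2(1+p_l^{-u_k^2})$ slots. Each tracking cycle senses one slot. Together with (5), this gives the bound on sensed slots.

**The case $r<r_l$.** Call a slot *bad* unless it lies in a tracking cycle with a threshold in $\mathcal N(r)$. By Proposition 2, the regret is at most $K$ plus $K$ times the expected number of bad slots.

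Given that epoch $k$ is reached, Lemma 2 bounds its expected number of bad slots by
$$s_k+w_km_k+1/\rho+K\le K2^{u_k^3}.$$
For $k\ge k_0$, epoch $k+1$ is reached only if the flag of epoch $k$ is not raised or its call to Track stops. By Lemmas 1 and 2, this has probability at most $K\exp(-\delta^216^{u_k}/2)$. Since $u_{k+1}^3=8^{u_k}$,
$$R_\pi(r,T)\le K2^{u_{k_0}^3}+K\sum_{k\ge0}2^{8^{u_k}}\exp\big(-\delta^216^{u_k}/2\big).$$

The series converges. If $k_0=0$, the first term is a constant. Otherwise $B>u_{k_0+2}=2^{2^{u_{k_0}}}$. Since $\sup_{u\ge1}(K2^{u^3}-2^{2^u})<\infty$, the first term is at most $B$ plus a constant. This proves Theorem 1. ∎

## VI. Proofs of Theorems 2 and 3

Fix $r'<r_l<r$, and take $\gamma$ and $j_0$ from Proposition 2 for the source $r'$. Call slot $t$ *late* if $d(t)=0$ and $j(t-1)\ge j_0$. Let $I$ be the number of late slots up to time $T$. If $R_\pi(r',T)\le B$ and $B\ge1$, then (4) gives
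$$\mathbb E_{r'}I\le\frac2\gamma(B+K)\le KB.\tag{6}$$
By (3), it remains to bound $\mathbb E_rM_T$ from below.

### A. Arbitrary sensors

We show that a gap starting at time $t$ can be at most exponentially long in $t$, up to a random factor whose mean is $O(B)$.

**Change of measure.** Let $\omega$ consist of the whole channel sequence and all the random seeds of the monitor and the sensor. Its law does not depend on the source parameter. Put $\mathcal F_t=\sigma(\omega,X(0),\dots,X(t))$.

Each transition probability under $r'$ is at least $r'/r$ times its value under $r$. With $\alpha=\log_2(r/r')>0$, we therefore have
$$\frac{d\mathbb P_{r'}}{d\mathbb P_r}\Big|_{\mathcal F_t}\ge2^{-\alpha t}.$$

Put $\tau_i=\min\{t_i,T\}$, where $t_i=\infty$ if there is no $i$-th delivery. Let $I_i$ and $A_i$ be the numbers of late slots and of pulls in $(\tau_i,\tau_{i+1}]$. The monitor receives no packet between deliveries, so $I_i$ is $\mathcal F_{\tau_i}$-measurable. Splitting according to the value of $\tau_i$ gives
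$$\mathbb E_r\big[2^{-\alpha\tau_i}I_i\big]\le\mathbb E_{r'}I_i.$$

We also have $\tau_{i+1}-\tau_i\le j_0+A_i+I_i$ and $\mathbb E_rA_i\le1/\rho$. Define
$$W=\sum_{i\ge0}2^{-\alpha\tau_i}(\tau_{i+1}-\tau_i).$$
Every nonzero term has $\tau_i\ge i$. By (6),
$$\mathbb E_rW\le\mathbb E_{r'}I+(j_0+1/\rho)\sum_{i\ge0}2^{-\alpha i}\le KB.\tag{7}$$

**Counting deliveries.** By the definition of $W$, we have $\tau_{i+1}\le\tau_i+W2^{\alpha\tau_i}$. Put
$$b=(\alpha+1)W+2,\qquad y_i=(\alpha+1)\tau_i+b.$$
Using $x\le2^x$, and $2b\le2^b$ for $b\ge2$, we obtain
$$y_{i+1}\le2^{(\alpha+1)\tau_i}\big(1+(\alpha+1)W+b\big)\le2^{(\alpha+1)\tau_i}\cdot2b\le2^{y_i}.$$
Now $y_0=b$ and $y_{M_T+1}\ge\tau_{M_T+1}=T$. Hence, on every sample path,
$$\log^*T\le M_T+1+\log^*b.\tag{8}$$

Let $k=\log^*B$. By (7), $\mathbb E_rb\le Ku_k$. For $i\ge0$, Markov's inequality gives
$$\mathbb P_r(\log^*b>k+i)=\mathbb P_r(b>u_{k+i})\le Ku_k/u_{k+i}\le K2^{-i}.$$
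Thus $\mathbb E_r\log^*b\le\log^*B+K$. Taking expectations in (8), and using $M_T\ge0$, gives
$$\mathbb E_rM_T\ge(\log^*T-\log^*B)^+-K.$$
Theorem 2 follows from (3). ∎

### B. Two states and fixed automata

For these sensors, waiting longer cannot make a packet arbitrarily informative.

**Lemma 3.** Fix a starting pair $Y(0)$ and rules $U_1,\dots,U_n$. Let $\nu_r$ be the law of $Y(n)$ under the source $r$. If the register has two states, then
$$\mathrm{KL}(\nu_r\|\nu_{r'})\le\Lambda,$$
where $\Lambda<\infty$ depends only on $N,r,r'$. The same holds for a fixed automaton, with $\Lambda$ depending also on the automaton.

*Proof.* See Appendix C. ∎

Consider the record made of the monitor's seed, the channel sequence and the packets delivered up to time $T$. Condition on the seed, the channel sequence and the first $i-1$ packets. This determines $t_i$, the starting pair, and the rules used in $(t_{i-1},t_i]$. By the chain rule and Lemma 3, the divergence between the laws of the record under $r$ and $r'$ is at most $\Lambda\mathbb E_rM_T$.

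The event $E=\{I\ge T/2\}$ is a function of the record. By (6), $\mathbb P_{r'}(E)\le KB/T$. We distinguish two cases.

If $\mathbb P_r(E)\ge\frac12$, the data-processing inequality gives
$$\Lambda\,\mathbb E_rM_T\ge\mathbb P_r(E)\ln\frac1{\mathbb P_{r'}(E)}-\ln2\ge\frac12\ln\frac T{KB}-\ln2.$$

If $\mathbb P_r(E)<\frac12$, counting the slots that are not late gives
$$T/4\le\mathbb E_r[T-I]\le j_0+(j_0+1/\rho)\,\mathbb E_rM_T.$$

In both cases, $\mathbb E_rM_T\ge K^{-1}\ln(T/B)-K$. Theorem 3 follows from (3). ∎

## VII. Numerical Results

We evaluate the formulas for the setting of [1]: $N=5$, $\rho=\frac12$ and $\lambda=8$. Here $r_l=(\sqrt{97}-1)/40\approx0.2212$. The middle column gives the number of deliveries $i$ at which the confidence radius $\sqrt{\ln T/i}$ of [1] falls to $r-r_l$.

| $r$ | Deliveries $\ln T/(r-r_l)^2$ | Leading regret term $\kappa(r)\log^*T$ |
|---|---|---|
| 0.225 | $7.0\times10^4\,\ln T$ | $0.59\,\log^*T$ |
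| 0.230 | $1.3\times10^4\,\ln T$ | $1.33\,\log^*T$ |
| 0.240 | $2.8\times10^3\,\ln T$ | $2.67\,\log^*T$ |

As $r\downarrow r_l$, the first coefficient diverges while $\kappa(r)$ vanishes. These sources, and the active source $r'=0.21$, satisfy the volatility assumption of [1]. The lower bounds therefore also hold within that class.

The table is not a finite-horizon comparison. Since $\log^*T\le5$ for $T\le2^{65536}$, additive constants matter at every practical horizon. The constant in Theorem 1(1) can be very large, because we chose the parameters of Algorithm 1 to keep the proof short.

## VIII. Conclusion

We studied how the sensor's memory affects the regret of MAoII minimization for an unknown symmetric source with at least three states. With one stored bit, the logarithmic order obtained in [1] is optimal. With three memory states, the regret becomes bounded for active sources and $\kappa(r)\log^*T+O(1)$ for silent ones. Further memory or longer packets can improve only the additive constants. These conclusions assume a known channel and free sensing and memory commands. We make no claim for models in which those operations are charged.

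## Appendix A: Proof of Proposition 1

By (1), $a_j-a_\infty=D_{j+1}-D_j$. In a slot without a delivery,
$$a_{j(t)}-a_\infty=D_{j(t)+1}-D_{j(t-1)+1}.$$
In slot $t_i$ we have $j(t_i-1)+1=g_i$, and the same identity holds with $D_{g_i}-D_0$ added on the right. Since $c(t)$ is independent of $d(t)$, we also have $\mathbb E\sum_{t\le T}d(t)=\mathbb EM_T/\rho$. Summing over $t$ gives, for every $r$ and every policy,
$$\mathbb E\sum_{t=1}^T\big(a_{j(t)}+\lambda d(t)-a_\infty\big)=\mathbb E\Big[\sum_{i=1}^{M_T}(\kappa+D_{g_i})+D_{j(T)+1}\Big]-D_1.\tag{9}$$

If $r\ge r_l$, then $\kappa\ge0$ and the right side is at least $-D_1$. Never pulling has average cost $a_\infty$, so $C^*(r)=a_\infty$. Both bounds in (3) follow from $D_{g_i}\ge0$ and $0\le D_{j(T)+1}\le D_1$. ∎

## Appendix B: Proof of Proposition 2

Define
$$\varphi(g)=\kappa+D_g+\gamma g,\qquad\Phi(n)=\mathbb E\varphi(n+\Gamma)=(\gamma-\gamma_n)(n+1/\rho).$$
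The function $\Phi$ is convex and nonnegative, and it vanishes exactly on $\mathcal N(r)$. Conditioning on the first attempt gives
$$\Phi(j)=\rho\varphi(j+1)+(1-\rho)\Phi(j+1).\tag{10}$$

Put $V(j)=\min_{n\ge j}\Phi(n)$, and fix any $n^*\in\mathcal N(r)$. By convexity, $V(j)=0$ for $j\le n^*$ and $V(j)=\Phi(j)$ for $j\ge n^*$. In particular, $V(j)-\gamma j$ converges. Define
$$\Delta(j,0)=V(j+1)-V(j),$$
$$\Delta(j,1)=\rho\varphi(j+1)+(1-\rho)V(j+1)-V(j).$$

The sequence $\Delta(j,0)$ is nonnegative, vanishes for $j<n^*$, and tends to $\gamma$. By (10), $\Delta(j,1)=0$ for $j\ge n^*$. For $j<n^*$,
$$\Delta(j,1)=\Phi(j)-(1-\rho)\Phi(j+1)\ge0,$$
because $\Phi$ is nonincreasing up to $n^*$. Hence $\Delta$ is bounded and nonnegative, and claims 1 and 2 hold.

Let $Z_t=\sum_{i\le M_t}\varphi(g_i)+V(j(t))$. Then $Z_0=0$, and the conditional mean of $Z_t-Z_{t-1}$ given $(j(t-1),d(t))$ is $\Delta(j(t-1),d(t))$. Add $\gamma T=\gamma\sum_{i\le M_T}g_i+\gamma j(T)$ to both sides of (9). This gives
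$$\mathbb E\sum_{t=1}^T\big(a_{j(t)}+\lambda d(t)-a_\infty+\gamma\big)=\mathbb EZ_T+\mathbb E\big[\gamma j(T)-V(j(T))+D_{j(T)+1}\big]-D_1.$$
The terms after $\mathbb EZ_T$ are bounded uniformly. We always have $\mathbb EZ_T\ge0$, with equality under threshold $n^*$. This proves $C^*(r)=a_\infty-\gamma$ and (4).

For claim 3, note that each $\gamma_n$ is continuous in the source parameter and that $\gamma_n(\hat r)\le|\kappa(\hat r)|/(n+1/\rho)$. Near $r$ the maximum is at least $\gamma/2$, so all maximizers lie in one fixed finite set. By continuity, an index in this set that is not a maximizer at $r$ is not a maximizer nearby. ∎

## Appendix C: Proof of Lemma 3

**Two states.** Let the source parameter $z$ range over $[r',r]$. Write $P$ for the transition matrix of the source, and use a dot for the derivative in $z$. With $\varepsilon=\min\{r',1-(N-1)r\}>0$, we have
$$P(x,x')\ge\varepsilon,\qquad|\dot P(x,x')|\le\frac N\varepsilon P(x,x'),\qquad\sum_{x'}\dot P(x,x')=0.$$

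Fix a value $y$, and put $\mu(z)=\mathbb P_z(Y(n)=y)$. This function is either identically zero or everywhere positive. In the second case we prove
$$|\dot\mu|\le\frac{4N}{\varepsilon^2}\,\mu\ln\frac e\mu.\tag{11}$$

Define
$$h_t(s,x)=\mathbb P_z\big(Y(n)=y\mid Y(t)=(s,x)\big),\qquad H_t=\max h_t,\qquad L_t=\min h_t.$$
Here $h_t$ is defined at all pairs through the transition kernels. Each value of $h_t$ is an average of values of $h_{t+1}$. Hence $H_t$ is nondecreasing and $L_t$ is nonincreasing. Since $\mathbb Eh_t(Y(t))=\mu$, we have $0\le L_t\le\mu\le H_t\le1$.

*Step 1: the derivative.* Put
$$v_t(s,x,x')=\sum_{s'}U_{t+1}(s'\mid s,x,x')\,h_{t+1}(s',x').$$
Then $v_t\in[L_{t+1},H_{t+1}]$ and $h_t(s,x)=\sum_{x'}P(x,x')v_t(s,x,x')$. The product rule gives
$$\dot\mu=\sum_{t=0}^{n-1}\mathbb E\sum_{x'}\dot P(X(t),x')\,v_t(S(t),X(t),x').$$
The rows of $\dot P$ sum to zero, so in each inner sum we may subtract either $H_{t+1}$ or $L_{t+1}$ from $v_t$. It follows that
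$$|\dot\mu|\le\frac N\varepsilon\sum_{t=0}^{n-1}\mathbb E\,\xi_t(Y(t)),\qquad\xi_t=\min\{H_{t+1}-h_t,\;h_t-L_{t+1}\}.\tag{12}$$

*Step 2: the two register values.* Let $1\le t\le n-1$. Put $h_t^+(x)=\max_sh_t(s,x)$ and $h_t^-(x)=\min_sh_t(s,x)$. For every $(\tilde s,\tilde x)$ and every $x$,
$$h_{t-1}(\tilde s,\tilde x)\le\sum_{x'}P(\tilde x,x')h_t^+(x')\le H_{t+1}-\varepsilon\big(H_{t+1}-h_t^+(x)\big).$$
Maximize over $(\tilde s,\tilde x)$, and argue symmetrically for the minimum. This yields
$$H_{t+1}-h_t^+(x)\le\frac{H_{t+1}-H_{t-1}}\varepsilon,\qquad h_t^-(x)-L_{t+1}\le\frac{L_{t-1}-L_{t+1}}\varepsilon.\tag{13}$$

Because the register has two states, $h=h_t(s,x)$ equals $h_t^-(x)$ or $h_t^+(x)$. This is the step that fails with three states.

If $h=h_t^-(x)$, then (13) gives $\xi_t(s,x)\le(L_{t-1}-L_{t+1})/\varepsilon$.

If $h=h_t^+(x)$, then (13) and the inequality $1-\theta\le\ln(1/\theta)$ give
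$$\xi_t(s,x)\le\min\{H_{t+1}-h,\,h\}\le\frac{2h(H_{t+1}-h)}{H_{t+1}}\le\frac{2h}\varepsilon\ln\frac{H_{t+1}}{H_{t-1}}.$$

Adding the two bounds and taking expectations, we obtain
$$\mathbb E\,\xi_t(Y(t))\le\frac{2\mu}\varepsilon\ln\frac{H_{t+1}}{H_{t-1}}+\frac{L_{t-1}-L_{t+1}}\varepsilon.$$

*Step 3: telescoping.* Over $1\le t\le n-1$, the logarithms sum to at most $2\ln(1/\mu)$, and the differences $L_{t-1}-L_{t+1}$ sum to at most $2\mu$. Also $\xi_0(Y(0))\le\mu$. Therefore
$$\sum_{t=0}^{n-1}\mathbb E\,\xi_t(Y(t))\le\mu+\frac{4\mu}\varepsilon\ln\frac1\mu+\frac{2\mu}\varepsilon\le\frac{4\mu}\varepsilon\ln\frac e\mu.$$
With (12), this proves (11).

*Step 4: integration.* By (11), the derivative of $\ln\ln(e/\mu(z))$ is at most $4N/\varepsilon^2$ in absolute value. With $A=\exp(4N(r-r')/\varepsilon^2)$, we get $\ln(e/\nu_{r'}(y))\le A\ln(e/\nu_r(y))$. There are at most $2N$ values of $y$, so
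$$\mathrm{KL}(\nu_r\|\nu_{r'})\le A\sum_y\nu_r(y)\ln\frac e{\nu_r(y)}\le A\big(1+\ln(2N)\big).$$

**Fixed automata.** Between deliveries, $Y(t)$ is a finite homogeneous Markov chain. Let $Q_r$ and $Q_{r'}$ be its transition matrices. They have the same positive entries, and hence the same recurrent classes and periods. Let $\ell$ be a common multiple of these periods.

Fix $y_0$, $y$ and a residue class of $n$ modulo $\ell$. Along this class, $Q_r^n(y_0,y)$ and $Q_{r'}^n(y_0,y)$ converge geometrically. Each limit is positive exactly when $y$ is recurrent and can be reached from $y_0$ at a time in the class. The limits are therefore both positive or both zero.

Consider the term $Q_r^n(y_0,y)\ln\big(Q_r^n(y_0,y)/Q_{r'}^n(y_0,y)\big)$, which is finite for each $n$. If the limits are positive, it converges. If they are zero, we use $Q_{r'}^n\ge(r'/r)^nQ_r^n$ entrywise. The term is then at most $n\ln(r/r')\,Q_r^n(y_0,y)$, which tends to zero. There are finitely many pairs $(y_0,y)$ and residue classes, so the divergence is bounded uniformly in $n$ and $y_0$. ∎

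## Appendix D: Proof of Proposition 3

Run Algorithm 1 with $B=1$ and the following changes. Put
$$b_k=\min\{16^{u_k},\lceil\ln T\rceil\},$$
and replace $G_k$ by $b_k^2$. The watch now lasts $b_k^2$ slots, and the register counts the slots with $\sigma(t)=1$. Let $q_i$ be their fraction among the first $i$ slots of the watch. The sensor stops sensing, with the flag not raised, at the first $i$ such that
$$q_i\le p_l-\sqrt{b_k/i}.$$
If there is no such $i\le b_k^2$, it raises the flag. The register needs $O(\log\log T)$ bits.

Only epochs $k\le\log^*T$ matter, and
$$\sum_{k\le\log^*T}e^{-b_k}\le\sum_{k\ge0}e^{-16^{u_k}}+\frac{1+\log^*T}{T}\le K.\tag{14}$$

**The case $r<r_l$.** By Hoeffding's inequality, the flag is not raised with probability at most
$$\sum_{i\ge1}e^{-2i\delta^2-2b_k}\le Ke^{-2b_k}.$$
By Lemma 2, Track stops with probability at most $Ke^{-\delta^2b_k^2/2}\le Ke^{-2b_k}$. Given that epoch $k+1$ is reached, its expected number of bad slots before the horizon is at most $\min\{T,K2^{8^{u_k}}\}\le Ke^{b_k}$. Epoch $0$ contributes a constant. The argument of Section V and (14) give bounded regret.

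**The case $r>r_l$.** For $4b_k/\delta^2\le i\le b_k^2$, the sensor has not stopped after $i$ slots with probability at most $e^{-i\delta^2/2}$. The watch therefore senses at most $Kb_k$ slots on average, and it raises the flag with probability at most $Ke^{-\delta^2b_k^2/2}$.

By Lemma 2, epoch $k$ has at most $K(b_k^2+1)e^{-\delta^2b_k^2/2}\le Ke^{-b_k}$ tracking cycles on average. Their total is bounded by (14). The reports are counted as in Section V, which gives the regret bound.

It remains to sum $b_k$ over the epochs with $s_k<T$. The last two contribute at most $2\lceil\ln T\rceil$. Every earlier one satisfies
$$16^{u_k}\le8^{u_{k+1}}=u_{k+2}^3<\log_2T.$$
These terms at least double from one epoch to the next, so they sum to at most $2\log_2T$. The expected number of sensed slots is thus at most $K\ln T$. ∎
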